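\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{Dvoretzky-Milman embeddings from few random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random operator that, for every norm on $\R^n$ of critical dimension at least $k$, embeds $\ell_2^d$ with distortion $1+\eps$ with probability at least $1/2$. We show that for $0<\eps\leq 1$, $C\log n\leq d\leq c\eps^2k$ and $k\leq n/\log^4n$, the least number of random bits needed to generate such an operator is of order $nd/(\eps^2k)$, and that an explicit ensemble attains it. In the same range we construct ensembles of the optimal dimension whose sections, for a suitable norm, have a radius that is smaller than the gaussian one by a factor of at least $c\sqrt{n/k}/\log^2n$.
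\end{abstract}

\section{Introduction}

Milman's proof \cite{Mi} of Dvoretzky's Theorem gives more than the existence of almost Euclidean sections: it finds them without looking at the norm. A single probability distribution on subspaces serves all norms, and the norm only determines how large the dimension may be.

To be more precise, let $K$ be the unit ball of $(\R^n,\|\cdot\|)$, let $K^\circ$ be its polar, and let $G$ be the standard gaussian vector. The \emph{critical dimension} of $K$ is
\[
d^\ast(K)=\left(\frac{\E\|G\|}{\sup_{t\in K^\circ}\|t\|_2}\right)^2 .
\]
Here is the gaussian form of Milman's result, with the dependence on $\eps$ found by Gordon \cite{Go} (see also \cite{Sch1,AGM}). It holds for seminorms as well.

\begin{Theorem}\label{thm:gauss}
There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\eps\leq1$ and $d\leq c_1\eps^2d^\ast(K)$, and let $\GG$ be an $n\times d$ standard gaussian matrix. With probability at least $1-2\exp(-c_2\eps^2d^\ast(K))$,
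\[
\sup_{x\in S^{d-1}}\big|\,\|\GG x\|-\E\|G\|\,\big|\leq\frac{\eps}{3}\,\E\|G\| .
\]
\end{Theorem}

\begin{Definition}
An operator $A\colon\R^d\to\R^n$ is \emph{$\eps$-Euclidean for $K$} if there is $\Lambda>0$ such that $\Lambda\|x\|_2\leq\|Ax\|\leq(1+\eps)\Lambda\|x\|_2$ for all $x$. A random operator $A$ is a \emph{$(k,\eps,\eta)$-ensemble} if for every $K$ with $d^\ast(K)\geq k$ it is $\eps$-Euclidean for $K$ with probability at least $1-\eta$.

We say that $A$ \emph{uses $b$ bits} if it is a function of a uniformly distributed point of $\{0,1\}^b$. It is \emph{explicit} if that function can be computed, up to a scalar factor, in time polynomial in $n$.
\end{Definition}

Bartl and Mendelson \cite{BM} asked whether ensembles other than the gaussian and the spherical ones reach the dimension $d=c(\eps)k$. Following the isomorphic result of \cite{Men}, they showed that certain products of two random matrices do. Their ensembles still have two things in common with $\GG$. They consume a great deal of randomness (one factor has at least $cnk^4$ independent entries), and their scale $\Lambda$ is equivalent to $\E\|G\|$. Our aim is to find out to what extent these two features are forced on \emph{every} ensemble.

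Reducing the randomness in constructions of this kind is a well-known problem, see \cite{JS,Sz}. Most of the work concerns proportional-dimensional sections of one space, $\ell_1^n$. There, Indyk \cite{In} used $O(n\log^2n)$ bits, Artstein-Avidan and Milman \cite{AM} used $O(n\log n)$, Lovett and Sodin \cite{LS} used $O(n)$, and $n^\gamma$ bits suffice for any $\gamma>0$ by \cite{GLW,IS}. Fresen \cite{Fr} gave deterministic embeddings of logarithmic dimension into permutation invariant spaces, and pointed out that no single subspace can serve all norms. Indyk's method adapts to arbitrary norms, again with $O(n\log^2n)$ bits. We are not aware of an earlier determination of the true order in that generality.

\begin{tcolorbox}
The answer is a linear law. In the range given below, a budget of $b\leq n$ random bits buys a fraction $b/n$ of the gaussian dimension $\eps^2d^\ast(K)$, and no more.
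\end{tcolorbox}

\begin{tcolorbox}
\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps\leq1$, $2\leq k\leq n$ and $\log n\leq d\leq c\eps^2k$. Then there is an explicit $(k,\eps,e^{-d})$-ensemble $A\colon\R^d\to\R^n$ that uses at most
\[
C\,\frac{d}{\eps^2}\left(\frac nk+\log^4n\right)
\]
bits.
\end{Theorem}
\end{tcolorbox}

The first term cannot be improved, even if one only asks for a positive probability of success. For ensembles that succeed with high probability, a logarithmic term is needed too.

\begin{Theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps\leq1$, $k\leq cn$ and $C\log n\leq d\leq\eps^2k$.
\begin{enumerate}
\item[(1)] Let $\cE$ be a family of at most $\exp(cnd/(\eps^2k))$ subspaces of $\R^n$ of dimension $d$. There is a norm with $d^\ast(K)\geq k$, whose John ellipsoid is a Euclidean ball, in which no $E\in\cE$ is $(1+\eps)$-isomorphic to $\ell_2^d$.
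\item[(2)] A $(k,\eps,1/\log n)$-ensemble $A\colon\R^d\to\R^n$ has at least $(n/d)^{cd}$ different ranges.
\end{enumerate}
\end{Theorem}

Consequently, if
\begin{equation}\label{eq:range}
0<\eps\leq1,\qquad C\log n\leq d\leq c\eps^2k,\qquad k\leq n/\log^4n,
\end{equation}
then the least number of bits used by a $(k,\eps,\frac12)$-ensemble is equivalent, up to absolute constants, to
\[
\frac{nd}{\eps^2k}.
\]
In particular, in this range the smallest ensembles of the optimal dimension $d\sim\eps^2k$ consist of $\exp(\Theta(n))$ operators. For $n/\log^4n\leq k\leq cn$ our two bounds differ by a factor of at most $C\log^4n$, and we do not know the exact order.

\begin{Example}
Let $(\R^n,\|\cdot\|)$ be in John's position and have cotype $q$ with constant $L$. Then $d^\ast(K)\geq c(L)n^{2/q}$, see \cite{FLM}. Fix $\eps$, $q$ and $L$, and let $\log n\leq d\leq c'n^{2/q}$. One ensemble produces $d$-dimensional almost Euclidean sections in all of these spaces from $O(dn^{1-2/q})$ bits if $q>2$, and from $O(d\log^4n)$ bits if $q=2$.
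\end{Example}

The lower bound survives if one is allowed to inspect the norm adaptively.

\begin{Corollary}\label{cor:oracle}
Assume \eqref{eq:range}. Consider deterministic algorithms that may evaluate an unknown norm with $d^\ast(K)\geq k$ at points of their choice, and must output a subspace that is $(1+\eps)$-isomorphic to $\ell_2^d$. The least possible worst-case number of evaluations is $\exp(\Theta(nd/(\eps^2k)))$.
\end{Corollary}

We turn to the second feature. Put $M(K)=\E\|G\|/\sqrt n$. On a typical gaussian section $\|y\|\sim M(K)\|y\|_2$. It turns out that every ensemble with $d\sim k$ inherits the lower half of this estimate, while the upper half may fail badly.

\begin{Theorem}\label{thm:radius}
There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(1)] Let $d\geq C\log n$ and $k\leq n/2$, and let $A\colon\R^d\to\R^n$ be a $(k,1,\eta)$-ensemble. If $d^\ast(K)\geq k$, then with probability at least $1-3\eta$,
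\[
\|y\|\geq\frac1{16}\sqrt{\frac dk}\,M(K)\|y\|_2\qquad\text{for all }y\in A\R^d .
\]
\item[(2)] Assume \eqref{eq:range}. There are a $(k,\eps,e^{-d})$-ensemble $A\colon\R^d\to\R^n$ and a norm with $d^\ast(K)\geq k$ such that with probability at least $1-2e^{-d}$,
\[
\|y\|\geq\frac{c}{\log^2n}\sqrt{\frac nk}\,M(K)\|y\|_2\qquad\text{for all }y\in A\R^d .
\]
\end{enumerate}
\end{Theorem}

If $d^\ast(K)\geq k$ then $\|y\|\leq\sqrt{n/k}\,M(K)\|y\|_2$ on all of $\R^n$, so (2) is extremal up to the logarithm. Thus an ensemble of the optimal dimension may find its sections where the norm is close to its maximum and far from its typical value.

\vspace{0.5em}
As in \cite{Men,BM}, we factor through intermediate spaces, but here they are \emph{smaller} than $\R^n$ and there are up to $\log_2n$ of them. A vector generated from $o(n)$ bits cannot imitate $G$ in every norm (see Remark \ref{rem:sharp}), so the first part of the construction does not attempt to. It only halves the dimension repeatedly, while retaining a proportional part of the critical dimension. A gaussian matrix is imitated once the dimension has dropped to the size of the budget, and that second part relies on standard tools from the theory of pseudorandomness.

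\section{Notation and a reduction to three factors}

The letters $c,C,c_1,C_1,\dots$ stand for positive absolute constants, and unnumbered ones may change between occurrences. Throughout, $n$ is larger than a suitable absolute constant. We write $S_E$ for the Euclidean unit sphere of a subspace $E$ and $P_E$ for the orthogonal projection onto $E$. The operator and Hilbert-Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$, and the dimension of $G$ is determined by the context.

It is convenient to work with seminorms. A seminorm is of the form $f=\sup_{t\in T}\inr{\cdot,t}$ for a compact, convex, symmetric set $T$, its dual ball. Set
\[
w(f)=\E f(G),\qquad\cR(f)=\sup_{t\in T}\|t\|_2,\qquad d^\ast(f)=\left(\frac{w(f)}{\cR(f)}\right)^2 .
\]
For a matrix $\Gamma$, the seminorm $x\mapsto f(\Gamma x)$ is denoted by $f\Gamma$. Its dual ball is $\Gamma^\ast T$.

We use gaussian concentration, Sudakov's inequality and the existence of $\delta$-nets in $S^{d-1}$ with at most $(1+2/\delta)^d$ points, all of which can be found in \cite{AGM}. By Jensen's inequality, $\E\|\Gamma G\|_2\geq\sqrt{2/\pi}\,\|\Gamma\|_{\rm HS}$. By gaussian concentration, if $\cE$ consists of $N$ subspaces of dimension at most $d$, then
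\begin{equation}\label{eq:union}
\E\max_{E\in\cE}\|P_EG\|_2\leq\sqrt d+\sqrt{2\log N}.
\end{equation}

The ensemble in Theorem \ref{thm:main} is a product of three independent operators,
\[
\R^d\xrightarrow{\ B\ }\R^h\xrightarrow{\ D\ }\R^m\xrightarrow{\ \Gamma\ }\R^n .
\]
The factor $\Gamma$ reduces the ambient dimension, $D$ finds an isomorphic Euclidean section, and $B$ improves it to an almost isometric one.

\begin{Proposition}\label{prop:Gamma}
There is an absolute constant $C_0\geq2$ with the following property. For integers $p\geq\log n$ and $C_0p\leq m<n$ there is an explicit random operator $\Gamma\colon\R^m\to\R^n$, using at most $Cp\log^2n$ bits, such that for every seminorm $f$ on $\R^n$, with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:rad}
\cR(f\Gamma)\leq2\cR(f)+\frac{C\log n}{\sqrt p}\,w(f\Gamma),
\end{equation}
and
\begin{equation}\label{eq:width}
w(f\Gamma)\geq c\sqrt{\frac mn}\,w(f),\qquad\|\Gamma\|_{\rm HS}^2\geq\frac n4 .
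\end{equation}
\end{Proposition}

\begin{Proposition}\label{prop:D}
There is an absolute constant $C_1$ with the following property. For $\log n\leq h\leq m\leq n$ there is an explicit random operator $D\colon\R^h\to\R^m$, using at most $C(m+h\log^2n)$ bits, such that for every seminorm $f$ on $\R^m$ with $d^\ast(f)\geq C_1h$, with probability at least $1-e^{-h}$,
\[
\tfrac12w(f)\leq f(Dx)\leq2w(f)\qquad\text{for all }x\in S^{h-1}.
\]
\end{Proposition}

\begin{Proposition}\label{prop:B}
For $d\leq h\leq n$ there is an explicit random operator $B\colon\R^d\to\R^h$, using at most $Ch\log^2n$ bits, such that for every seminorm $f$ on $\R^h$, with probability at least $1-e^{-2d}$,
\[
\sup_{x\in S^{d-1}}|f(Bx)-w(f)|\leq C\sqrt d\,\cR(f).
\]
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a large absolute constant $\kappa$, set
\[
h=\left\lceil\frac{\kappa d}{\eps^2}\right\rceil,\qquad p=\lceil\kappa h\log^2n\rceil,\qquad m=\min\left\{n,\left\lceil\frac{\kappa nh}{k}+C_0p\right\rceil\right\}.
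\]
If the constant $c$ in the theorem is small enough, then $h\leq m$ and $k\geq C_1h$. Let $\Gamma$ be the identity if $m=n$, and the operator from Proposition \ref{prop:Gamma} otherwise. The operator $A=\Gamma DB$ uses at most $C(p\log^2n+m)\leq C'h(n/k+\log^4n)$ bits.

Let $f$ be a norm with $d^\ast(f)\geq k$. If $m<n$, dividing \eqref{eq:rad} by $w(f\Gamma)$ and using \eqref{eq:width} gives
\[
d^\ast(f\Gamma)\geq c\min\left\{\frac{mk}{n},\frac{p}{\log^2n}\right\}\geq c\kappa h\geq C_1h .
\]
If $m=n$, then $d^\ast(f\Gamma)\geq k\geq C_1h$ as well. Apply Proposition \ref{prop:D} to $f\Gamma$, conditionally on $\Gamma$. On its event, $f'=f\Gamma D$ is a norm with $\cR(f')\leq6w(f')/\sqrt h$. Now Proposition \ref{prop:B} gives
\[
\sup_{x\in S^{d-1}}|f(Ax)-w(f')|\leq6C\sqrt{d/h}\;w(f')\leq\frac\eps3\,w(f'),
\]
and $(1+\eps/3)/(1-\eps/3)\leq1+\eps$. The probability of failure is at most $e^{-p}+e^{-h}+e^{-2d}\leq e^{-d}$.
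\end{proof}

\section{Retaining the critical dimension---proof of Proposition \ref{prop:Gamma}}

\subsection{The idea}

A matrix generated from roughly $p\log n$ bits can preserve the lengths of $2^p$ given vectors. The dual ball $T$ may contain many more points than that, and it may be tailored to the ensemble, so the radius of its image can be much larger than the radius of $T$. We allow this to happen.

\begin{tcolorbox}
If the dimension is only halved, the matrix has bounded norm. The radius can then grow substantially only when $T$ contains $2^p$ well-separated points. Those points stay separated in all later steps, and by Sudakov's inequality they supply the mean width that compensates for the larger radius.
\end{tcolorbox}

Products of matrices with limited independence and decreasing dimensions were used for the Johnson-Lindenstrauss Lemma by Kane, Meka and Nelson \cite{KMN}. What is needed here in addition is their effect on an arbitrary set.

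\subsection{The construction}

Let $r=\lceil\log_2(n/m)\rceil$, $n_0=n$, and $n_i=2^{r-i}m$ for $1\leq i\leq r$. Thus $n_i\leq n_{i-1}\leq2n_i$. Let $\Gamma_1,\dots,\Gamma_r$ be independent, where $\sqrt{n_i}\,\Gamma_i$ is an $n_{i-1}\times n_i$ matrix whose entries are $4p$-wise independent symmetric signs. Each $\Gamma_i$ can be generated explicitly from $Cp\log n$ bits \cite{ABI}. Put $\Gamma=\Gamma_1\cdots\Gamma_r$.

\begin{Lemma}\label{lem:JL}
There is an absolute constant $C_2$ such that, with $\theta_i=C_2\sqrt{p/n_i}$, each of the following events has probability at least $1-e^{-4p}$.
\begin{enumerate}
\item[(1)] For given $i$ and $t\in\R^{n_{i-1}}$: \ $\big|\|\Gamma_i^\ast t\|_2-\|t\|_2\big|\leq\theta_i\|t\|_2$.
\item[(2)] For given $i\leq j$: \ $\|\Gamma_i\cdots\Gamma_j\|_{\rm op}\leq C_2\sqrt{n_{i-1}/n_j}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\E'$ for the expectation when all the signs are independent. It agrees with $\E$ on polynomials of degree at most $4p$ in the entries of each factor.

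(1) Let $\|t\|_2=1$. For independent signs, $\|\Gamma_i^\ast t\|_2^2$ is an average of $n_i$ independent squares of subgaussian variables of variance $1$. Since $p\leq n_i$, Bernstein's inequality gives $\E'(\|\Gamma_i^\ast t\|_2^2-1)^{2p}\leq(Cp/n_i)^p$. The integrand has degree $4p$, and the claim follows from Markov's inequality.

(2) Put $\Pi=\Gamma_i\cdots\Gamma_j$ and $u=n_j$. The even moments of a Bernoulli sum are dominated by the gaussian ones, so for every $a$ and $y$,
\[
\E'\|\Gamma_ay\|_2^{2u}\leq\left(\frac{n_{a-1}+2u}{n_a}\right)^u\|y\|_2^{2u}.
\]
As $\sum_{a=i}^j2u/n_{a-1}\leq4$, it follows that $\E'\|\Pi x\|_2^{2u}\leq(e^4n_{i-1}/n_j)^u$ for $x\in S^{u-1}$. Summing over a $\frac12$-net gives $\E'\|\Pi\|_{\rm op}^{2u}\leq(20e^4n_{i-1}/n_j)^u$. Since $p\leq u$,
\[
\E\|\Pi\|_{\rm op}^{2p}\leq\E\,{\rm tr}(\Pi^\ast\Pi)^p=\E'\,{\rm tr}(\Pi^\ast\Pi)^p\leq n\left(\frac{20e^4n_{i-1}}{n_j}\right)^p .
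\]
Now use $n\leq e^p$ and Markov's inequality.
\end{proof}

Choose $C_0$ so large that $\sum_i\theta_i\leq4C_2\sqrt{p/m}\leq\frac12$. Then
\begin{equation}\label{eq:prod}
\prod_{i=1}^r(1-\theta_i)\geq\frac12\qquad\text{and}\qquad\prod_{i=1}^r(1+\theta_i)\leq2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:Gamma}}

\noindent\underline{\bf Step 1 --- the radius.}
Let $T_0$ be the dual ball of $f$ and set $T_i=\Gamma_i^\ast T_{i-1}$, so that $T_r$ is the dual ball of $f\Gamma$. Define
\[
R_i=\max_{t\in T_i}\|t\|_2,\qquad\rho_i=\max_{t_1,\dots,t_{2^p}\in T_i}\ \min_{a\neq b}\|t_a-t_b\|_2 .
\]
Condition on $\Gamma_1,\dots,\Gamma_{i-1}$. Fix $2^p$ points that attain $\rho_{i-1}$. Fix also a maximal subset $V\subset T_{i-1}$ whose pairwise distances exceed $\rho_{i-1}$. Then $|V|<2^p$, and $V$ is a $\rho_{i-1}$-net of $T_{i-1}$.

Apply Lemma \ref{lem:JL}(1) to the differences of the $2^p$ points and to the points of $V$, which is at most $4^p$ vectors in all. Apply Lemma \ref{lem:JL}(2) to $\Gamma_i$. Outside an event of probability at most $(4^p+1)e^{-4p}\leq e^{-2p}$,
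\[
\rho_i\geq(1-\theta_i)\rho_{i-1}\qquad\text{and}\qquad R_i\leq(1+\theta_i)R_{i-1}+2C_2\rho_{i-1}.
\]
Suppose that this holds for every $i$. By \eqref{eq:prod}, $\rho_i\leq2\rho_r$ for all $i$, and therefore
\[
R_r\leq2R_0+4C_2\sum_{i=0}^{r-1}\rho_i\leq2R_0+8C_2\,r\rho_r .
\]
Sudakov's inequality gives $w(f\Gamma)\geq c\sqrt p\,\rho_r$, and \eqref{eq:rad} follows.

\vspace{0.8em}
\noindent\underline{\bf Step 2 --- the mean width.}
Let $H$ be the Hessian at $0$ of the smooth convex function $x\mapsto\E f(x+G)$. It is positive semidefinite, and integration by parts shows that $H=\E[\nabla f(G)\otimes G]$. By homogeneity, ${\rm tr}\,H=\E\inr{\nabla f(G),G}=w(f)$.

For a fixed $\Gamma\neq0$, the covariance of $\Gamma^\ast G/\|\Gamma\|_{\rm op}$ is dominated by the identity on $\R^m$. Also, $\nabla f(G)\in T_0$ almost surely. Hence
\begin{equation}\label{eq:trace}
\|\Gamma\|_{\rm op}\,w(f\Gamma)\geq\E_Gf(\Gamma\Gamma^\ast G)\geq\E_G\inr{\Gamma\Gamma^\ast G,\nabla f(G)}={\rm tr}(H\Gamma\Gamma^\ast).
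\end{equation}
Let $u_1,\dots,u_n$ be an orthonormal basis of eigenvectors of $H$. Apply Lemma \ref{lem:JL}(1) successively, $r$ times for each $u_j$, and apply Lemma \ref{lem:JL}(2) to $\Gamma$. By \eqref{eq:prod}, outside an event of probability at most $(nr+1)e^{-4p}\leq e^{-2p}$,
\[
\min_{1\leq j\leq n}\|\Gamma^\ast u_j\|_2\geq\frac12\qquad\text{and}\qquad\|\Gamma\|_{\rm op}\leq C_2\sqrt{\frac nm}.
\]
In that case $\|\Gamma\|_{\rm HS}^2\geq n/4$ and ${\rm tr}(H\Gamma\Gamma^\ast)\geq w(f)/4$, so \eqref{eq:trace} yields \eqref{eq:width}.

The two steps together fail with probability at most $(r+1)e^{-2p}\leq e^{-p}$. \qed

\section{Imitating a gaussian matrix---proofs of Propositions \ref{prop:D} and \ref{prop:B}}

\subsection{A square block}

This subsection follows Indyk's use \cite{In} of the following theorem of Nisan \cite{Ni}.

\begin{Theorem}\label{thm:nisan}
For integers $s\geq1$ and $L\leq2^s$ there is a random sequence $\omega_1,\dots,\omega_L\in\{0,1\}^s$, computable from $Cs\log(2L)$ random bits in time polynomial in $s$ and $L$, with the following property. Let $S$ be a set with $|S|\leq2^s$, let $z_0\in S$, and let $z_j=\Psi_j(z_{j-1},\omega_j)$ for arbitrary maps $\Psi_j\colon S\times\{0,1\}^s\to S$. Then the law of $z_L$ is within $2^{-s}$ in total variation of the law it has when the $\omega_j$ are independent and uniform.
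\end{Theorem}

Consider a standard gaussian variable $g$ conditioned on the event $|g|\leq\sqrt{8\log n}$, which has probability at least $1-n^{-4}$. Its quantile function is $Cn^4$-Lipschitz. Hence there is an explicit variable $\xi$, using $C\log n$ bits and taking values in $n^{-10}\Z\cap[-n,n]$, that can be coupled with it to within $n^{-5}$.

Let $W$ be a matrix of independent copies of $\xi$, with at most $2n$ rows and $n$ columns, and let $\GG$ be the gaussian matrix of the same size. Conditioning all the entries of $\GG$ increases probabilities by a factor of at most $2$. So for every set $\Omega$ of matrices, with distance measured in the operator norm,
\begin{equation}\label{eq:WG}
\PP(W\in\Omega)\leq2\,\PP\big({\rm dist}(\GG,\Omega)\leq n^{-3}\big).
\end{equation}
For $x\in S^{h-1}$ let $[x]$ be a nearest point of $n^{-10}\Z^h$. A matrix of the above size with entries in $[-n,n]$ has norm at most $2n^2$, so it maps $x-[x]$ to a vector of length at most $n^{-3}$.

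\begin{Lemma}\label{lem:block}
For $h\leq n$ there is an explicit random $h\times h$ matrix $B_0$ with entries in $[-n,n]$, using at most $Ch\log^2n$ bits, such that for all $x,y\in S^{h-1}$ the laws of $(B_0[x],B_0[y])$ and $(W[x],W[y])$ are within $n^{-20h}$ in total variation.
\end{Lemma}

\begin{proof}
Apply Theorem \ref{thm:nisan} with $L=h$ and $s=\lceil Ch\log n\rceil$, and generate the $j$-th column from $\omega_j$ in the same way as a column of $W$. Let $z_j$ be the pair of contributions of the first $j$ columns to $B_0[x]$ and $B_0[y]$. It belongs to $(n^{-20}\Z\cap[-2n^2,2n^2])^{2h}$, which has at most $2^s$ elements.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:B}]
Let $B$ be the restriction of $B_0$ to $\R^d$, and assume that $\cR(f)=1$. We check that Schechtman's chaining argument \cite{Sch1}, which only looks at two vectors at a time, applies to $B$.

For $x,y\in S^{d-1}$ the vectors $\GG(x+y)$ and $\GG(x-y)$ are independent. Given the first, $f(\GG x)-f(\GG y)$ is an odd, $1$-Lipschitz function of the second. By gaussian concentration, \eqref{eq:WG} and Lemma \ref{lem:block}, each of the events
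\[
|f(Bx)-f(By)|>u\|x-y\|_2+n^{-2},\qquad|f(Bx)-w(f)|>u+n^{-2}
\]
has probability at most $4e^{-u^2/2}+n^{-20h}$.

Let $J=\lceil2\log_2n\rceil$. For $0\leq j\leq J$ let $V_j$ be a $2^{-j}$-net of $S^{d-1}$ with $|V_j|\leq(3\cdot2^j)^d$, and put $u_j=4\sqrt{(j+1)d}$. Consider the second event for $x\in V_0$ and $u=u_0$. For $j\geq1$, consider the first event for $x\in V_j$, a nearest point $y\in V_{j-1}$, and $u=u_j$. Their union has probability at most
\[
\sum_{j=0}^J(3\cdot2^j)^d\left(4e^{-8(j+1)d}+n^{-20h}\right)\leq e^{-2d}.
\]
On its complement, for every $x\in S^{d-1}$,
\[
|f(Bx)-w(f)|\leq\sum_{j=0}^J\left(2^{1-j}u_j+n^{-2}\right)+2^{-J}\|B\|_{\rm op}\leq C\sqrt d .\qedhere
\]
\end{proof}

\subsection{Stacking the blocks}

The matrix $D$ consists of about $m/h$ copies of $B_0$ placed one under the other. Independent copies would cost $m\log^2n$ bits. However, to estimate a norm it suffices to know each coordinate of $Dx$ to constant precision, an observation used in the deterministic computation of gaussian averages by Dadush and Vempala \cite{DV} and Meka \cite{Mek}. At that precision a block reveals only $O(h)$ bits about its seed, and the rest can be reused, in the spirit of \cite{IZ}. We do so with a random walk on an expander, a tool brought to this subject in \cite{AM}. The next lemma is of a standard type.

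\begin{Lemma}\label{lem:walk}
Let $v_1,\dots,v_L$ be a Markov chain on a finite set $V$, with $v_1$ uniform. Assume that its transition matrix $P$ is symmetric and has norm at most $\lambda$ on functions of mean zero. Let $\phi_1,\dots,\phi_L$ be maps on $V$, each taking at most $Q$ values, where $\lambda\sqrt Q\leq\frac12$. Then the law of $(\phi_j(v_j))_{j=1}^L$ is within $L\lambda\sqrt Q$ in total variation of the product of its marginals.
\end{Lemma}

\begin{proof}
Equip $V$ with the uniform probability measure. For $z=(z_1,\dots,z_{j-1})$ let
\[
F_z(v)=|V|\cdot\PP\big(v_j=v\text{ and }\phi_i(v_i)=z_i\text{ for all }i<j\big),
\]
and set $\alpha_j=\sum_z\|F_z-\E F_z\|_{L_2}$. Then $\alpha_1=0$ and $\sum_z\E F_z=1$. Since $F_{(z,a)}=P(F_z\mathbf 1_{\{\phi_j=a\}})$,
\[
\alpha_{j+1}\leq\lambda\sum_z\sum_a\|F_z\mathbf 1_{\{\phi_j=a\}}\|_{L_2}\leq\lambda\sqrt Q\sum_z\|F_z\|_{L_2}\leq\lambda\sqrt Q\,(1+\alpha_j).
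\]
Hence $\alpha_j\leq2\lambda\sqrt Q$ for all $j$. Replacing $v_j$ by an independent uniform point changes the joint law of $v_j$ and $(\phi_i(v_i))_{i<j}$ by at most $\alpha_j/2$. The claim follows by induction on $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:D}]
By adding coordinates on which $f$ does not depend, we may assume that $m=Lh\leq2n$ for an integer $L\leq n$. Regard $B_0$ as a function on $V=\{0,1\}^s$, where $s\leq Ch\log^2n$ is even.

The Margulis-Gabber-Galil graph on $V$ is explicit and $8$-regular, and the nontrivial eigenvalues of its transition matrix are at most $5\sqrt2/8$ in absolute value, see \cite[Section 8]{HLW}. Start the random walk on this graph at a uniform point, and let $v_1,\dots,v_L$ be its positions at intervals of $C_3h$ steps. Let $D$ have the blocks $B_0(v_1),\dots,B_0(v_L)$. This uses at most $s+3C_3m$ bits. Write $w=w(f)$ and $d^\ast=d^\ast(f)$.

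\vspace{0.5em}
\noindent\underline{\bf Step 1 --- rounding.}
Let $\delta=1/100$ and let $\pi$ round each coordinate to the nearest point of $\delta\Z$. Let $U$ be uniform in $[-\delta/2,\delta/2]^m$ and independent of everything else. It is used only in the analysis.

For each $y\in\R^m$, the vector $\pi(y+U)-U-y$ has the same law as $U$. The contraction principle gives $\E f(U)\leq\delta w$, and $U$ is a $\delta$-Lipschitz image of $G$. Hence
\begin{equation}\label{eq:dither}
\PP_U\big(|f(\pi(y+U)-U)-f(y)|>w/50\big)\leq e^{-d^\ast/2}.
\end{equation}
Split $y$ and $U$ into blocks $y_j,U_j\in\R^h$. Give the $j$-th block the \emph{label} $\pi(y_j+U_j)$ if $\|y_j\|_2\leq10\sqrt h$, and the label $\ast$ otherwise. A volume comparison shows that there are at most $Q=e^{Ch}$ labels.

Call $y$ \emph{bad} if one of its labels is $\ast$, or if $|f(\pi(y+U)-U)-w|>w/10$. For a given $U$, whether $y$ is bad depends only on its labels.

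\vspace{0.5em}
\noindent\underline{\bf Step 2 --- a single direction.}
Fix $x\in S^{h-1}$. A block of $\GG x$ is longer than $9\sqrt h$ with probability at most $e^{-32h}$, and $|f(\GG x)-w|>w/40$ with probability at most $2e^{-d^\ast/3200}$. By \eqref{eq:WG} and \eqref{eq:dither},
\[
\PP(W[x]\text{ is bad})\leq2Le^{-32h}+4e^{-d^\ast/3200}+e^{-d^\ast/2}.
\]
Choose $C_3$ so that $(5\sqrt2/8)^{C_3h}\sqrt Q\leq e^{-10h}$. Apply Lemmas \ref{lem:walk} and \ref{lem:block} conditionally on $U$. They show that the laws of the label sequences of $D[x]$ and $W[x]$ are within $L(e^{-10h}+n^{-20h})$ in total variation.

Now apply \eqref{eq:dither} to $y=D[x]$, and recall that $L\leq e^h$ and $d^\ast\geq C_1h$. If $C_1$ is large enough, we obtain
\[
\PP\big(|f(Dx)-w|>w/8\big)\leq e^{-4h}.
\]

\noindent\underline{\bf Step 3 --- all directions.}
The sphere $S^{h-1}$ has a $\frac18$-net with at most $17^h\leq e^{3h}$ points. With probability at least $1-e^{-h}$ we have $|f(Dx)-w|\leq w/8$ on that net. In that case the maximum of $fD$ on the sphere is at most $\frac87\cdot\frac98w=\frac97w$, and its minimum is at least $\frac78w-\frac18\cdot\frac97w=\frac57w$.
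\end{proof}

\section{Small families miss some norm---proof of Theorem \ref{thm:lower}}

The first lemma says that a norm may be prescribed on a small family of subspaces and still have a large critical dimension. It uses the convex hull construction that underlies the lower bounds of Elekes \cite{El} and of B\'ar\'any and F\"uredi \cite{BF} for computing volumes.

\begin{Lemma}\label{lem:extend}
Let $\cE$ consist of $N$ subspaces of dimension at most $d$, and set $s=\sqrt d+\sqrt{2\log N}$. Let $\|\cdot\|_0$ be a norm with unit ball $K_0$ such that $\|x\|_2\leq\|x\|_0\leq\lambda\|x\|_2$ for all $x$. Then there is a norm that coincides with $\|\cdot\|_0$ on every $E\in\cE$, and whose unit ball satisfies $\lambda^{-1}B_2^n\subset K\subset K_0$ and
\[
\E\|G\|\geq\frac{n}{2(s+\sqrt n/\lambda)},\qquad d^\ast(K)\geq\frac1{16}\min\left\{n,\frac{n^2}{s^2\lambda^2}\right\}.
\]
\end{Lemma}

\begin{proof}
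Let $K$ be the convex hull of $\lambda^{-1}B_2^n$ and the sets $K_0\cap E$, $E\in\cE$. Then $K\subset K_0$, so $K\cap E=K_0\cap E$ for every $E\in\cE$. The dual norm satisfies
\[
\|y\|_\ast\leq\max_{E\in\cE}\|P_Ey\|_2+\lambda^{-1}\|y\|_2,
\]
and \eqref{eq:union} gives $\E\|G\|_\ast\leq s+\sqrt n/\lambda$. By the Cauchy-Schwarz inequality,
\[
\frac n2\leq(\E\|G\|_2)^2\leq\left(\E\sqrt{\|G\|\,\|G\|_\ast}\right)^2\leq\E\|G\|\cdot\E\|G\|_\ast .
\]
The bound on $d^\ast(K)$ follows because $K^\circ\subset\lambda B_2^n$.
\end{proof}

The second lemma is the familiar reason why the cube has no large Euclidean sections.

\begin{Lemma}\label{lem:cube}
Let $E\subset\R^n$ have dimension $d\geq C\log n$, and set $\mu=\max_{x\in S_E}\|x\|_\infty$. Then $\mu\geq\sqrt{d/n}$ and $\min_{x\in S_E}\|x\|_\infty\leq\mu/8$.
\end{Lemma}

\begin{proof}
We have $\mu=\max_i\|P_Ee_i\|_2$ and $\sum_i\|P_Ee_i\|_2^2=d$. For the second claim, compare the bounds $\E\|P_EG\|_\infty\leq\mu\sqrt{2\log(2n)}$ and $\E\|P_EG\|_2\geq\sqrt{d/2}$.
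\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
We prescribe a variant of Figiel's example (see \cite{Sch2}):
\begin{equation}\label{eq:figiel}
\|x\|_0=\|x\|_2+3\eps\sqrt{n/d}\;\|x\|_\infty .
\end{equation}
Suppose that in this norm some $d$-dimensional subspace is $(1+\eps)$-isomorphic to $\ell_2^d$. Every $d$-dimensional ellipsoid has a spherical section of dimension at least $d/2$. So there is a subspace $E'$ with $\dim E'\geq d/2$ such that the maximum and the minimum of $\|\cdot\|_0$ on $S_{E'}$ have ratio at most $1+\eps$. On the other hand, Lemma \ref{lem:cube} shows that this ratio is at least $(1+a)/(1+a/8)$ for some $a\geq3\eps/\sqrt2$. This is a contradiction, since
\[
1+a-(1+\eps)(1+a/8)\geq3a/4-\eps>0 .
\]

Apply Lemma \ref{lem:extend} with $\lambda=1+3\eps\sqrt{n/d}\leq4\eps\sqrt{n/d}$. Since $k\leq cn$ and $\eps\leq 1$,
\[
s^2\leq2d+4\log|\cE|\leq\frac{6cnd}{\eps^2k}.
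\]
Therefore $d^\ast(K)\geq\min\{n/16,\,k/(1536c)\}\geq k$ when $c\leq1/1536$. The new norm agrees with \eqref{eq:figiel} on each $E\in\cE$, so none of these subspaces is $(1+\eps)$-isomorphic to $\ell_2^d$.

Finally, $K_0$ is invariant under permutations and sign changes of the coordinates. Its John ellipsoid is thus its inscribed ball $\lambda^{-1}B_2^n$, and the same is true of $K$ because $\lambda^{-1}B_2^n\subset K\subset K_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
For the upper bound, go through all values of the ensemble from Theorem \ref{thm:main}, with $\eps/2$ in place of $\eps$. For each value $A$, evaluate $\|Ax\|$ on an $\frac{\eps}{20}$-net of $S^{d-1}$, which has at most $\exp(Cd/\eps^2)$ points. For some $A$ the results are positive and within a factor $1+\eps/2$ of each other, and any such $A$ is $\eps$-Euclidean.

For the lower bound, let $N=\lfloor\exp(cnd/(\eps^2k))\rfloor$, and suppose that an algorithm always makes fewer than $N$ evaluations. Answer according to \eqref{eq:figiel} until it stops or asks for an $N$-th evaluation. Let $\cE$ consist of the spans of the points evaluated and of the output, if there is one. The previous proof allows subspaces of smaller dimension in $\cE$, and it gives a norm with $d^\ast(K)\geq k$ that is consistent with all the answers. For that norm the algorithm either makes $N$ evaluations or is wrong.
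\end{proof}

We shall use the following observation twice. Since $d^\ast(B_2^n)\geq n/2$, the Euclidean norm is among those served by an ensemble with $k\leq n/2$. If $A$ is $1$-Euclidean for both $K$ and $B_2^n$, then $E=A\R^d$ has dimension $d$ and
\begin{equation}\label{eq:spherical}
\max_{y\in S_E}\|y\|\leq4\min_{y\in S_E}\|y\| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(2)]
Let $\cE$ be the family of $d$-dimensional ranges of $A$, and let $N=|\cE|$. We may assume that $\log N\leq\sqrt{nd}$, because $\sqrt{nd}\geq d\log(n/d)$. With $s$ as in Lemma \ref{lem:extend}, set $\lambda=\sqrt n/s$ and $J=\lfloor\log_4\lambda\rfloor-1$. Then $\frac13(n/d)^{1/4}\leq\lambda\leq\sqrt n$. Since $n/d$ is large, $J\geq c\log(n/d)$.

Let $T_0$ consist of one unit vector from each member of $\cE$. Obtain $T_{j+1}$ from $T_j$ by keeping each point with probability $e^{-d/64}$, independently of everything else. Apply Lemma \ref{lem:extend} to the norm
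\[
\max\Big\{\|x\|_2,\ \lambda\max_{t\in T_j}|\inr{x,t}|\Big\}.
\]
This gives a body $K^{(j)}$ that is independent of $A$ and has $d^\ast(K^{(j)})\geq n/16\geq k$. With probability at least $1-(J+1)/\log n$, the range $E$ of $A$ belongs to $\cE$ and satisfies \eqref{eq:spherical} for $K^{(0)},\dots,K^{(J-1)}$.

On that event put $\sigma_j=\max_{t\in T_j}\|P_Et\|_2$, so that $\sigma_0=1$. Suppose that $j<J$ and $\sigma_j\geq4^{-j}$. Then $\lambda\sigma_j>4$, and \eqref{eq:spherical} shows that for every $y\in S_E$ there is $t\in T_j$ with $|\inr{y,t}|\geq\sigma_j/4$. One $t$ serves a proportion at most $2e^{-d/32}$ of $S_E$. Hence at least $\frac12e^{d/32}$ points of $T_j$ satisfy $\|P_Et\|_2\geq\sigma_j/4$. Given $A$ and $T_j$, the probability that so many points are all discarded is at most $\exp(-\frac12e^{d/64})\leq1/n$. If one of them is kept, then $\sigma_{j+1}\geq4^{-j-1}$.

It follows that
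\[
Ne^{-Jd/64}\geq\PP(T_J\neq\emptyset)\geq1-\frac{J+1}{\log n}-\frac Jn\geq\frac12,
\]
where we used that $J+1\leq\log_4\sqrt n$. Thus $\log N\geq cd\log(n/d)$.
\end{proof}

\section{The radius of the sections---proof of Theorem \ref{thm:radius}}

\begin{proof}[Proof of (1)]
Set $\lambda=\E\|G\|/\sqrt k$ and $\|x\|'=\max\{\|x\|,\lambda\|x\|_\infty\}$. This norm is $\lambda$-Lipschitz and dominates $\|\cdot\|$, so its critical dimension is at least $k$. With probability at least $1-3\eta$, the range $E$ of $A$ has dimension $d$ and satisfies \eqref{eq:spherical} for both $\|\cdot\|$ and $\|\cdot\|'$.

By Lemma \ref{lem:cube}, $\max_{y\in S_E}\|y\|'\geq\lambda\mu$, and there is $y_0\in S_E$ with $\lambda\|y_0\|_\infty\leq\lambda\mu/8$. Since $\|y_0\|'\geq\lambda\mu/4$, we must have $\|y_0\|\geq\lambda\mu/4$. Therefore
\[
\min_{y\in S_E}\|y\|\geq\frac{\lambda\mu}{16}\geq\frac1{16}\sqrt{\frac dk}\,M(K).\qedhere
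\]
\end{proof}

\begin{proof}[Proof of (2)]
Let $\Gamma$ be given by Proposition \ref{prop:Gamma} with $p=\lceil k\log^2n\rceil$ and $m=\lceil C_0p\rceil<n$. Define
\[
A=\GG_1+\Gamma\GG_2,
\]
where $\GG_1$ and $\GG_2$ are gaussian matrices of sizes $n\times d$ and $m\times d$, and the three matrices are independent.

For a norm $f$ with $d^\ast(f)\geq k$, consider the seminorm $\tilde f(y,z)=f(y+\Gamma z)$ on $\R^{n+m}$. By Jensen's inequality, $w(\tilde f)\geq\max\{w(f),w(f\Gamma)\}$. Hence \eqref{eq:rad} implies that
\[
\cR(\tilde f)\leq\cR(f)+\cR(f\Gamma)\leq3\cR(f)+\frac{C}{\sqrt k}\,w(f\Gamma)\leq\frac{C+3}{\sqrt k}\,w(\tilde f).
\]
So $d^\ast(\tilde f)\geq ck$, and Theorem \ref{thm:gauss} applies conditionally on $\Gamma$. With probability at least $1-e^{-p}-2e^{-c\eps^2k}\geq1-e^{-d}$, the conclusions of Proposition \ref{prop:Gamma} hold and
\begin{equation}\label{eq:mix}
\sup_{x\in S^{d-1}}|f(Ax)-w(\tilde f)|\leq\frac\eps3\,w(\tilde f).
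\end{equation}
In particular, $A$ is a $(k,\eps,e^{-d})$-ensemble.

Next, let $\mathcal F$ be the family of all ranges of $\Gamma$, and set $s=\sqrt m+\sqrt{2\log|\mathcal F|}$. The bound on the number of bits gives $s\leq C\sqrt k\log^2n$. Let $K$ be the unit ball of
\[
f_1(y)=\max\Big\{\max_{F\in\mathcal F}\|P_Fy\|_2,\ \frac{s}{\sqrt n}\|y\|_2\Big\}.
\]
By \eqref{eq:union}, $s/\sqrt2\leq w(f_1)\leq2s$. Thus $M(K)\leq2s/\sqrt n$ and $d^\ast(K)\geq\frac12\min\{s^2,n\}\geq k$.

Let $f_2$ be the Euclidean norm, and note that $f_1\Gamma\geq f_2\Gamma$. With probability at least $1-2e^{-d}$, \eqref{eq:mix} holds for both $f_1$ and $f_2$, and $w(f_2\Gamma)\geq\sqrt{2/\pi}\,\|\Gamma\|_{\rm HS}\geq\sqrt n/3$. On that event
\[
w(\tilde f_2)\leq\sqrt n+w(f_2\Gamma)\leq4w(f_2\Gamma)\leq4w(\tilde f_1).
\]
Consequently, for every $y\in A\R^d$,
\[
f_1(y)\geq\frac18\|y\|_2\geq\frac{\sqrt n}{16s}\,M(K)\|y\|_2 .\qedhere
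\]
\end{proof}

\begin{Remark}\label{rem:sharp}
Let $A\colon\R^d\to\R^n$ use $b$ bits. Apply Lemma \ref{lem:extend} to the family of its ranges, with $\|\cdot\|_0=\|\cdot\|_2$ and $\lambda=\max\{1,\sqrt n/s\}$. This gives a norm with $d^\ast(K)\geq n/16$ (the Euclidean one if $\lambda=1$) for which
\[
\|y\|\leq C\sqrt{\frac{b+d}{n}}\,M(K)\|y\|_2
\]
on every range of $A$. Thus, when $b+d=o(n)$, the sections cannot have the gaussian radius for all norms. Taking the ensemble of Theorem \ref{thm:main} with $\eps=1$ also shows that, in the range \eqref{eq:range}, the factor $\sqrt{d/k}$ in Theorem \ref{thm:radius}(1) is optimal.
\end{Remark}

\end{document}
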